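\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator\prox{prox}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\Diag{Diag}
\DeclareMathOperator\trace{tr}
\newcommand{\xh}{\hat{x}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
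\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extrapolated Conditional Gradient - Smoothing Algorithms
with Optimal Dependence on the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
\label{sec:intro}

{\em Conditional gradient} methods, which go back to Frank and Wolfe
\cite{frank_wolfe}, access the feasible set only by minimizing linear functions
over it. They are useful when this is much cheaper than a projection, as it is
for the trace norm ball \cite{jaggi}. On smooth objectives they reach accuracy
$\eps$ in $\calO(1/\eps)$ iterations. A nonsmooth term raises the guarantee to
$\calO(1/\eps^2)$. This paper shows that the loss can usually be avoided.

We consider the problem
\begin{equation}
\min\left\{ f(x)+g(Ax)+\omega(x) : x\in\calH \right\}
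\label{eq:problem}
\end{equation}
in a real Hilbert space. The three functions are convex, $\nabla f$ is
H\"older continuous with exponent $p$ and constant $L_f$, the function $g$ is
$L_g$-Lipschitz, and $\dom\omega$ lies in a ball of radius $\rho$. An
{\em iteration} consists of one subgradient of the conjugate $\omega^*$ and a
bounded number of evaluations of $\nabla f$, $A$, $A^*$ and the proximity
operator of $g$. Argyriou, Signoretto and Suykens
\cite[Thm.~4.3, Cor.~4.5]{hcgs} proved that their hybrid conditional
gradient - smoothing algorithm (HCGS), suitably tuned, has error
$\calO(L_f\rho^{1+p}k^{-p}+L_g\|A\|\rho\, k^{-1/2})$ after $k$ iterations.
The H\"older term has since been improved by Ouyang and Squires \cite{ucgs}, and
Zhao \cite{zhao1,zhao2} has obtained the optimal order $k^{-(1+p)/2}$.
The order $k^{-1/2}$ has been extended to constraints \cite{hcgm,cgal} and to
subgradient oracles \cite{moles,asgari}, and Lan \cite{lan} showed that it is
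optimal in the worst case. A better bound must therefore depend on some finer
property of the problem.

The property we use is the behavior at one point of the {\em value function}
\begin{equation}
v(h)=\min\left\{ f(x)+g(Ax+h)+\omega(x) : x\in\calH \right\}.
\label{eq:value}
\end{equation}
Let $H\geq0$ and $0<R\leq\|A\|\rho/2$ be such that, for some
$u^*\in\partial v(0)$,
\begin{equation}
v(h)\leq v(0)+\lb u^*,h\rb+\eps+\frac H2\|h\|^2
\qquad\text{whenever } \|h\|\leq R .
\label{eq:regular}
\end{equation}
Such numbers always exist. Our main result, Theorem \ref{thm:main}, is that an
algorithm which knows none of $H,R,u^*,p,L_f$ solves \eqref{eq:problem} to
accuracy $\eps$ in $\calO(\calN)$ iterations, where
\begin{equation}
\calN = 1+\Big(\frac{L_f\rho^{1+p}}{\eps}\Big)^{\frac{2}{1+p}}
+\|A\|^2\rho^2\min\left\{\frac{L_g^2}{\eps^2},\;
\frac{H}{\eps}+\frac{1}{R^2}\log\Big(2+\frac{L_gR}{\eps}\Big)\right\}.
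\label{eq:N}
\end{equation}
The first entry of the minimum gives the best known worst case bound. The second
entry is new. In it the curvature of $v$ replaces the smoothness that $g$ lacks,
and $L_g$ appears only in a logarithm. The bound does not involve the dimension,
and we prove that it is optimal in all its parameters for deterministic methods
that output convex combinations of oracle answers.

The value function is convex, so it is smooth at most points even when $g$ and
$\omega$ are not. Suppose that $p=1$ and that $g$ is defined on a finite
dimensional space, and replace $g(Ax)$ by $g(Ax+b)$. Then for
{\em almost every} $b$ the algorithm needs only $\calO(1/\eps)$ iterations.
No structure, such as polyhedrality or strong convexity, is required.

Section \ref{sec:inner} presents a conditional gradient algorithm for the case
$g=0$, which serves as a subroutine. Section \ref{sec:hybrid} applies it to a
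sequence of smoothings of $g$ whose centers are extrapolated, so that the errors
due to smoothing cancel in a weighted average. We call the result the
{\em extrapolated conditional gradient - smoothing} algorithm (ECGS).
Section \ref{sec:applications} treats robust low rank estimation, semidefinite
programs and linear constraints. For the latter, with $p=1$ and almost every
feasible right hand side, objective error $\eps$ and infeasibility $\zeta$ cost
$\calO(1/\eps+\log(1/\zeta))$ iterations. The guarantees of \cite{hcgm,cgal} are
$\calO(1/\eps^2+1/\zeta^2)$.

\section{Preliminaries from Convex Analysis}
\label{sec:convex}

The letters $\calH,\calK$ denote real Hilbert spaces, $\ball(x,r)$ is a closed
ball, and $\Gamma_0(\calH)$ is the class of proper lower semicontinuous convex
functions on $\calH$. A {\em $\tau$-minimizer} of a function is a point where it
exceeds its infimum by at most $\tau$. The constants in $\calO(\cdot)$ are
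absolute whenever the problem parameters are displayed. The two lemmas below are
standard; see \cite[Ch.~12 and 16]{bc} and \cite[Sec.~2]{hcgs}.

\begin{definition}
Let $p\in(0,1]$ and $L\geq0$. A convex function $f:\calH\to\R$ is
$(p,L)$-{\em smooth} if it is Fr\'echet differentiable and
$\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|^p$ for all $x,y\in\calH$.
\end{definition}

\begin{lemma}
\label{lem:oracle}
Let $\omega\in\Gamma_0(\calH)$ have bounded domain. For every $s\in\calH$, the
set $\partial\omega^*(-s)$ is nonempty and consists of the minimizers of
$\lb s,\cdot\rb+\omega$. If $F:\calH\to\R$ is convex and continuous, then
$F+\omega$ has a minimizer $\xh$. If $F$ is also differentiable, then
$-\nabla F(\xh)\in\partial\omega(\xh)$.
\end{lemma}

\begin{lemma}
\label{lem:moreau}
Let $g:\calK\to\R$ be convex and $L_g$-Lipschitz, and let $\beta>0$. The minimum
in the Moreau envelope
\[
g_\beta(y)=\min\Big\{g(w)+\frac1{2\beta}\|w-y\|^2 : w\in\calK\Big\}
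\]
is attained at a unique point $\prox_{\beta g}(y)$. The function $g_\beta$ is
$(1,1/\beta)$-smooth, $\nabla g_\beta(y)=(y-\prox_{\beta g}(y))/\beta$, and
$\|\nabla g_\beta(y)\|\leq L_g$.
\end{lemma}

\begin{theorem}[Asplund \cite{asplund}]
\label{thm:asplund}
A continuous convex function on a Hilbert space is Fr\'echet differentiable on a
dense $G_\delta$ set.
\end{theorem}

\begin{theorem}[Alexandrov; see \cite{azagra}]
\label{thm:alexandrov}
A real valued convex function on an open convex subset of $\R^m$ has a second
order Taylor expansion at almost every point.
\end{theorem}

\section{Universal Conditional Gradient Algorithm}
\label{sec:inner}

We begin with the problem of minimizing $F+\omega$ under the following
conditions.

\begin{assumption}
\label{ass:inner}
\begin{itemize}
\item[]
\item $\omega\in\Gamma_0(\calH)$ and $\dom\omega\subseteq\ball(0,\rho)$, where
$\rho>0$
\item $F$ is the sum of a $(p,L_f)$-smooth and a $(1,\Lambda)$-smooth function.
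\end{itemize}
\end{assumption}

\noindent Put $Q(x,x')=\lb\nabla F(x')-\nabla F(x),x'-x\rb$. Convexity gives
\begin{equation}
F(x')\leq F(x)+\lb\nabla F(x),x'-x\rb+Q(x,x').
\label{eq:Q}
\end{equation}

\begin{algorithm}[t]
\caption{Universal conditional gradient algorithm.}
\label{alg:inner}
\begin{algorithmic}
\STATE {\bf Input}~ $x_{\rm in}\in\dom\omega$, the radius $\rho$, a tolerance $\tau>0$
\STATE $x\leftarrow$ an element of $\partial\omega^*(-\nabla F(x_{\rm in}))$,
\quad $\eta\leftarrow Q(x_{\rm in},x)$, \quad $n\leftarrow1$
\WHILE{$\eta>\tau$}
\STATE $\delta\leftarrow\frac{\eta}{62}$, \quad $L\leftarrow\frac{n\delta}{2\rho^2}$,
\quad $\alpha\leftarrow\frac{10}{n+10}$, \quad $w_0\leftarrow x$,
\quad $s_0\leftarrow\nabla F(x)$
\FOR{$t=0,\dots,n-1$}
\STATE $y_t\leftarrow$ an element of $\partial\omega^*(-s_t)$ \hfill (I)
\STATE $s_{t+1}\leftarrow(1-\alpha)s_t+\alpha\big(\nabla F(w_t)+L(y_t-w_t)\big)$ \hfill (II)
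\STATE $w_{t+1}\leftarrow w_t-\frac1L\big(\nabla F(w_t)-s_{t+1}\big)$ \hfill (III)
\STATE $\xi_t\leftarrow Q(w_t,w_{t+1})-\frac L2\|w_{t+1}-w_t\|^2$
\ENDFOR
\STATE $\bar y\leftarrow\frac1n\sum_t y_t$, \quad
$E\leftarrow11\delta+\frac1n\sum_t\xi_t+\frac1{20L}\|\nabla F(\bar y)-s_0\|^2$
\STATE {\bf if} $E\leq\eta/2$ {\bf then} $(x,\eta,n)\leftarrow(\bar y,\eta/2,1)$
{\bf else} $n\leftarrow2n$
\ENDWHILE
\STATE {\bf return} $x$
\end{algorithmic}
\end{algorithm}

Steps (I)--(III) of Algorithm \ref{alg:inner} are the primal-dual splitting of
Asgari and Neely \cite{asgari} and Zhao \cite{zhao1}, and the rate below is
Zhao's. Restarting at the gradient of the previous output follows the recentering
of \cite{zhao2}. We add the computable error bound $E$, in the spirit of
Nesterov's universal methods \cite{universal}. It removes the need to know
$p,L_f,\Lambda$ at the cost of a constant factor. The parameter searches in
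\cite{zhao1} lose a logarithmic factor, although they also dispense with $\rho$.

\subsection{Convergence Rate}

\begin{theorem}
\label{thm:inner}
Under Assumption \ref{ass:inner}, Algorithm \ref{alg:inner} returns a
$\tau$-minimizer of $F+\omega$ after at most $1+8\,n(\tau)$ iterations, where
\[
n(\tau)=\max\left\{\Big(\frac{124L_f(2\rho)^{1+p}}{\tau}\Big)^{\frac2{1+p}},\;
\frac{124\Lambda(2\rho)^2}{\tau}\right\}.
\]
\end{theorem}

\begin{proof}
Let $\xh$ be a minimizer and $e(x)=F(x)+\omega(x)-F(\xh)-\omega(\xh)$. We first
show that $e(x)\leq\eta$ throughout. At the start this follows from
\eqref{eq:Q}, Lemma \ref{lem:oracle} and the convexity of $F$. It is therefore
enough to prove that $e(\bar y)\leq E$ after every inner loop.

Let $\sigma=10L/n$. Steps (II) and (III) give
\[
\nabla F(w_t)=s_{t+1}+L(w_t-w_{t+1}),\qquad s_{t+1}=s_t+\sigma(y_t-w_{t+1}).
\]
By \eqref{eq:Q}, convexity and the first identity,
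\begin{align*}
F(w_{t+1})-F(\xh)&\leq\lb\nabla F(w_t),w_{t+1}-\xh\rb+Q(w_t,w_{t+1})\\
&=\lb s_{t+1},w_{t+1}-\xh\rb
+\tfrac L2\big(\|w_t-\xh\|^2-\|w_{t+1}-\xh\|^2\big)+\xi_t .
\end{align*}
Since $\frac\sigma2\|\xh-y_t\|^2\leq2\sigma\rho^2=10\delta$, step (I) and
Young's inequality give
\[
\omega(y_t)-\omega(\xh)\leq\lb s_t,\xh-y_t\rb
\leq\lb s_{t+1},\xh-y_t\rb+\tfrac1{2\sigma}\|s_{t+1}-s_t\|^2+10\delta .
\]
By the second identity, for every $s\in\calH$,
\[
\lb s-s_{t+1},y_t-w_{t+1}\rb
=\tfrac1{2\sigma}\big(\|s-s_t\|^2-\|s-s_{t+1}\|^2-\|s_{t+1}-s_t\|^2\big).
\]
We add these three relations and average over $t$. As
$\frac L{2n}\|w_0-\xh\|^2\leq\delta$,
\begin{multline*}
\frac1n\sum_t\big(F(w_{t+1})+\lb s,y_t-w_{t+1}\rb+\omega(y_t)\big)
-F(\xh)-\omega(\xh)\\
\leq11\delta+\frac1n\sum_t\xi_t+\frac{\|s-s_0\|^2}{20L}.
\end{multline*}
For $s=\nabla F(\bar y)$ the left side is at least $e(\bar y)$, by convexity of
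$F$ and $\omega$, and the right side is $E$.

Next we show that $E\leq\eta/2$ whenever $n\geq n(\eta)$. In that case
$d=2\rho/\sqrt n$ satisfies $L_fd^{1+p}+\Lambda d^2\leq\delta$. Hence, for all
$w,w'\in\calH$,
\begin{equation}
Q(w,w')\leq\delta\max\{1,\|w-w'\|^2/d^2\}\leq\delta+\tfrac L2\|w-w'\|^2 .
\label{eq:inexact}
\end{equation}
In particular $\xi_t\leq\delta$. The function $G=F-\lb\nabla F(\xh),\cdot\rb$
is minimized at $\xh$, and $G(w)-G(\xh)\leq e(w)$ by Lemma \ref{lem:oracle}.
Using \eqref{eq:Q} and \eqref{eq:inexact} with $w'=w-\nabla G(w)/L$, we get
$G(\xh)\leq G(w)-\|\nabla G(w)\|^2/(2L)+\delta$, so that
\[
\|\nabla F(w)-\nabla F(\xh)\|^2\leq2L\big(e(w)+\delta\big).
\]
We apply this at $\bar y$ and at $x$, where $e(\bar y)\leq E$ and
$e(x)\leq62\delta$. The result is $E\leq12\delta+\frac15(E+64\delta)$, that is,
$E\leq31\delta=\eta/2$.

Finally, each value of $\eta$ met in the loop is at most
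$L_f(2\rho)^{1+p}+\Lambda(2\rho)^2$, so $n(\eta)\geq1$. The inner loops for that
value thus have total length at most $4n(\eta)$. Since $n(\eta/2)\geq2n(\eta)$
and $\eta>\tau$, these lengths add up to at most $8n(\tau)$.
\end{proof}

\section{Extrapolated Conditional Gradient - Smoothing Algorithm}
\label{sec:hybrid}

We now return to problem \eqref{eq:problem}, under the hypotheses of \cite{hcgs}.

\subsection{Description of the Extrapolated Algorithm}

\begin{assumption}
\label{ass:hybrid}
\begin{itemize}
\item[]
\item $f:\calH\to\R$ is convex and $(p,L_f)$-smooth
\item $g:\calK\to\R$ is convex and $L_g$-Lipschitz, where $L_g>0$
\item $A:\calH\to\calK$ is linear, bounded and nonzero
\item $\omega\in\Gamma_0(\calH)$ and $\dom\omega\subseteq\ball(0,\rho)$, where
$\rho>0$.
\end{itemize}
\end{assumption}

\noindent If $A=0$ or $L_g=0$, Theorem \ref{thm:inner} applies directly. Let
\[
\Psi(x,h)=f(x)+g(Ax+h)+\omega(x).
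\]
This function is jointly convex and $L_g$-Lipschitz in $h$. So
$v=\min_x\Psi(x,\cdot)$ is convex and $L_g$-Lipschitz, and $\partial v(0)$ is a
nonempty subset of $\ball(0,L_g)$. Its elements are the solutions of the dual
problem, and we call them {\em multipliers}.

\begin{definition}
Let $\eps>0$, $H\geq0$ and $0<R\leq\|A\|\rho/2$. Problem \eqref{eq:problem} is
$(\eps,H,R)$-{\em regular} if \eqref{eq:regular} holds for some multiplier $u^*$.
\end{definition}

Every problem is regular with $H=2L_g^2/\eps$ and any admissible $R$, because
$2L_g\|h\|\leq\eps+L_g^2\|h\|^2/\eps$. Much smaller values of $H$ are possible
even when $g$ has a kink at the solution, since $x$ may move in response to $h$.
HCGS does not profit from this.

\begin{example}
\label{ex:hcgs}
Consider minimizing $-x/2+|x|$ over $[-1,1]$, with $g=|\cdot|$. Here $v(h)=h/2$
for $|h|\leq1$, so we may take $H=0$. HCGS uses the step $2/(k+1)$ and the
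smoothing parameter $\beta_k=\beta/\sqrt k$. Its iterate moves in the direction
of the smoothed minimizer $\beta_k/2$ by steps of order $1/k$, while that
minimizer moves by $\calO(k^{-3/2})$. Thus $x_k=\beta_k/2+\calO(1/k)$, and the
error is of exact order $k^{-1/2}$.
\end{example}

The basic step of ECGS solves a smoothed problem with a {\em center}
$c\in\calK$. We write $(x,u)=\calS(c,\beta,\tau)$ when $x$ is the
$\tau$-minimizer of
\begin{equation}
f(x)+g_\beta(Ax+\beta c)+\omega(x)
\label{eq:sub}
\end{equation}
returned by Algorithm \ref{alg:inner}, and $u=\nabla g_\beta(Ax+\beta c)$.
By Lemma \ref{lem:moreau}, Assumption \ref{ass:inner} holds with
$\Lambda=\|A\|^2/\beta$, and $\|u\|\leq L_g$. The map $c\mapsto u$ is an inexact
step of the method of multipliers \cite{rockafellar}. We call $h=\beta(c-u)$ its
{\em residual}. The point $x$ nearly minimizes $\Psi(\cdot,h)$, and passing from
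there to $\Psi(\cdot,0)$ may cost about $L_g\|h\|$. Making the residual small by
decreasing $\beta$ is expensive. We cancel it instead against the residuals of
cheaper subproblems.

ECGS, shown as Algorithm \ref{alg:ecgs}, works in {\em cycles}. Put
$\tau_0=\eps/128$. A cycle of {\em depth} $J\geq0$ uses, at the levels
$j=0,\dots,J$, the parameters
\begin{equation}
\begin{gathered}
\lambda_j=2^{j-J}L_g,\qquad \gamma_j=\min\{2^j,\sqrt{J+1}\},\qquad
\tau_j=2^j\gamma_j\tau_0,\\
\beta_j=4\tau_j/\lambda_j^2,\qquad a_j=8^{-j}/\beta_j .
\end{gathered}
\label{eq:parameters}
\end{equation}
Here $\lambda_j$ is the intended accuracy of the multiplier, $\tau_j$ is the
tolerance and $a_j$ is an averaging weight. We also set
\[
r_J=2^{J+2}\tau_0/L_g,\qquad N_J=\|A\|^2\rho^2/r_J^2 .
\]
The number $N_J$ measures the cost of the cycle, so deeper cycles are cheaper.
Substitution gives
\begin{equation}
\beta_j\lambda_j=\gamma_jr_J,\qquad
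\beta_j\tau_j=\tfrac14\gamma_j^2r_J^2,\qquad
a_j\tau_j=\tfrac14\,8^{-j}\lambda_j^2=2^{-j}a_0\tau_0 .
\label{eq:identities}
\end{equation}

\begin{algorithm}[t]
\caption{Extrapolated conditional gradient - smoothing algorithm.}
\label{alg:ecgs}
\begin{algorithmic}
\STATE {\bf Input}~ $x_{\rm in}\in\dom\omega$ and the numbers $\eps,\rho,\|A\|,L_g$
\STATE $J\leftarrow+\infty$
\REPEAT
\STATE $T\leftarrow1+{}$the number of iterations performed so far
\STATE $J\leftarrow$ the largest integer $i$ with $1\leq i<J$ and $N_i\geq T$,
or $0$ if none \hfill (I)
\STATE set the parameters \eqref{eq:parameters} and $z\leftarrow0$
\FOR{$j=J,J-1,\dots,0$}
\STATE $(x,z)\leftarrow\calS(z,\beta_j,\tau_j)$ \hfill (II)
\ENDFOR
\STATE $c_0\leftarrow z$
\FOR{$j=0,1,\dots,J$}
\STATE $(x_j,u_j)\leftarrow\calS(c_j,\beta_j,\tau_j)$, \quad
$c_{j+1}\leftarrow z+8(u_j-z)$ \hfill (III)
\ENDFOR
\UNTIL{$\|u_j-z\|\leq2\lambda_j$ for all $0\leq j<J$ \hfill (IV)}
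\STATE {\bf return} $\bar x=\sum_{j=0}^Ja_jx_j\big/\sum_{j=0}^Ja_j$
\end{algorithmic}
\end{algorithm}

Sweep (II) tightens the tolerance and produces an estimate $z$ of the multiplier.
Sweep (III) loosens the tolerance again. Its centers are chosen so that each
subproblem cancels the weighted residual left by the earlier ones. A cycle is
{\em accepted} if it passes test (IV). The depth decreases from one cycle to the
next and a cycle of depth $0$ is always accepted, so the algorithm stops.

\subsection{Convergence Rate}

We first bound the effect of one step $\calS$. We then show that an accepted
cycle is always accurate, and that regularity forces acceptance. For a fixed
multiplier $u^*$, let
\[
\phi(r)=\sup\{v(h)-v(0)-\lb u^*,h\rb : \|h\|\leq r\}.
\]

\begin{lemma}
\label{lem:step}
Let $(x,u)=\calS(c,\beta,\tau)$ and $h=\beta(c-u)$. Then, for every $z\in\calK$,
\begin{align}
\Psi(x,h)-v(0)&\leq\lb z,h\rb+\tfrac\beta2\big(\|c-z\|^2-\|u-z\|^2\big)+\tau,
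\label{eq:primal}\\
\tfrac\beta2\|u-u^*\|^2&\leq\phi(\beta\|c-u^*\|)+\tau .
\label{eq:dual}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:moreau}, $\prox_{\beta g}(Ax+\beta c)=Ax+h$. So
\eqref{eq:sub} takes the value $\Psi(x,h)+\frac\beta2\|u\|^2$ at $x$.
Take any $u'\in\calK$ and put $h'=\beta(c-u')$. By the definition of $g_\beta$,
the value of \eqref{eq:sub} at any $x'$ is at most
$\Psi(x',h')+\frac\beta2\|u'\|^2$. Therefore
\[
\Psi(x,h)+\tfrac\beta2\|u\|^2\leq v(h')+\tfrac\beta2\|u'\|^2+\tau .
\]
Since $h+\beta u=h'+\beta u'$, this is equivalent to
\[
\Psi(x,h)-\lb z,h\rb+\tfrac\beta2\|u-z\|^2
\leq v(h')-\lb z,h'\rb+\tfrac\beta2\|u'-z\|^2+\tau .
\]
The choice $u'=c$ gives \eqref{eq:primal}. The choice $z=u'=u^*$ gives
\eqref{eq:dual}, because $\Psi(x,h)\geq v(h)\geq v(0)+\lb u^*,h\rb$.
\end{proof}

\begin{lemma}
\label{lem:sound}
The output of an accepted cycle is an $\eps$-minimizer of \eqref{eq:problem}.
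\end{lemma}

\begin{proof}
Let $d_j=u_j-z$ and $d_{-1}=0$, so that $c_j-z=8d_{j-1}$. The residuals
$h_j=\beta_j(c_j-u_j)$ satisfy
\[
a_jh_j=8^{-(j-1)}d_{j-1}-8^{-j}d_j,
\qquad\text{hence}\qquad \sum_{j=0}^Ja_jh_j=-8^{-J}d_J .
\]
Put $a=\sum_ja_j$ and $\bar h=\sum_ja_jh_j/a$. Then
\[
\Psi(\bar x,0)\leq\Psi(\bar x,\bar h)+L_g\|\bar h\|
\leq\frac1a\sum_ja_j\Psi(x_j,h_j)+L_g\|\bar h\| .
\]
We insert \eqref{eq:primal} and use $\|z\|\leq L_g$ to obtain
\begin{align*}
&a\big(\Psi(\bar x,0)-v(0)\big)\\
&\quad\leq2L_g8^{-J}\|d_J\|
+\frac12\sum_{j=0}^J8^{-j}\big(64\|d_{j-1}\|^2-\|d_j\|^2\big)
+\sum_{j=0}^Ja_j\tau_j\\
&\quad=8^{-J}\Big(2L_g\|d_J\|-\frac12\|d_J\|^2\Big)
+\frac72\sum_{j=0}^{J-1}8^{-j}\|d_j\|^2+\sum_{j=0}^Ja_j\tau_j .
\end{align*}
The bracket is at most $2L_g^2=2\lambda_J^2$, and (IV) gives
$\|d_j\|^2\leq4\lambda_j^2$ for $j<J$. By \eqref{eq:identities}, the last line is
at most
\[
\sum_{j=0}^J\big(14\cdot8^{-j}\lambda_j^2+a_j\tau_j\big)
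=57\sum_{j=0}^Ja_j\tau_j\leq114\,a_0\tau_0\leq a\eps . \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:complete}
Let the problem be $(\eps,H,R)$-regular. A cycle of depth $J$ is accepted if
\begin{equation}
2^{14}Hr_J^2\leq\tau_0\qquad\text{and}\qquad 2^{11}\gamma_Jr_J\leq R .
\label{eq:small}
\end{equation}
\end{lemma}

\begin{proof}
Let $u^*$ be the multiplier in \eqref{eq:regular}. The function
$v-v(0)-\lb u^*,\cdot\rb$ is convex and vanishes at $0$. Hence, if $256r\leq R$,
\[
\phi(r)\leq\phi(256r)/256\leq\tau_0/2+2^7Hr^2 .
\]
By \eqref{eq:small} we may take $r=8\beta_j\lambda_j=8\gamma_jr_J$. As
$1\leq\gamma_j\leq2^j$, this gives
$\phi(8\beta_j\lambda_j)\leq(1+\gamma_j^2)\tau_0/2\leq\tau_j$. It now follows
from \eqref{eq:dual} that every step $(x,u)=\calS(c,\beta_j,\tau_j)$ satisfies
\begin{equation}
\|c-u^*\|\leq8\lambda_j\quad\Longrightarrow\quad
\|u-u^*\|\leq\sqrt{4\tau_j/\beta_j}=\lambda_j .
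\label{eq:contract}
\end{equation}
Sweep (II) starts at distance $\|u^*\|\leq\lambda_J$ from $u^*$. By induction,
it enters each level $j<J$ at distance at most $\lambda_{j+1}=2\lambda_j$, and it
ends with $\|z-u^*\|\leq\lambda_0$. In sweep (III), \eqref{eq:contract} then
gives $\|u_0-u^*\|\leq\lambda_0$. If $j<J$ and $\|u_j-u^*\|\leq\lambda_j$, then
\[
\|c_{j+1}-u^*\|\leq8\|u_j-u^*\|+7\|z-u^*\|\leq15\lambda_j\leq8\lambda_{j+1},
\]
and so $\|u_{j+1}-u^*\|\leq\lambda_{j+1}$. Thus
$\|u_j-z\|\leq\lambda_j+\lambda_0\leq2\lambda_j$ for all $j$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass:hybrid}, Algorithm \ref{alg:ecgs} returns a point
$\bar x\in\dom\omega$ such that
\[
f(\bar x)+g(A\bar x)+\omega(\bar x)\leq f(x)+g(Ax)+\omega(x)+\eps
\qquad\text{for all } x\in\calH .
\]
For every pair $(H,R)$ such that the problem is $(\eps,H,R)$-regular, the number
of iterations is at most an absolute constant times the quantity $\calN$ in
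\eqref{eq:N}.
\end{theorem}

\begin{proof}
The accuracy follows from Lemma \ref{lem:sound}. To count iterations, put
\[
K=\Big(\frac{L_f\rho^{1+p}}{\eps}\Big)^{\frac2{1+p}}
+\log\Big(2+\frac{L_g\|A\|\rho}{\eps}\Big).
\]
We have $\log(2+t)\leq1+t^2$ for $t\geq0$. We also have
$\log(2+\theta t)\leq\theta\log(2+t)$ for $\theta\geq1$, which we use with
$\theta=\|A\|\rho/R$ and $t=L_gR/\eps$. Together these show that
$K=\calO(\calN)$.

By Theorem \ref{thm:inner} and \eqref{eq:identities}, each of the two steps at
level $j$ costs
\[
\calO\Big(1+2^{-j}\big(L_f\rho^{1+p}/\eps\big)^{\frac2{1+p}}+N_J/\gamma_j^2\Big)
\]
iterations. Moreover
$\sum_j\gamma_j^{-2}\leq\sum_j\big(4^{-j}+\frac1{J+1}\big)\leq\frac73$.
A depth $J\geq1$ is selected only if $N_J\geq1$, that is, if
$2^{J+2}\leq L_g\|A\|\rho/\tau_0$. So $J+1=\calO(K)$, and a cycle of depth $J$
costs $\calO(K+N_J)$ iterations.

Let $J$ be the depth of the accepted cycle and $T$ the counter at its start.
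If it is the first cycle, then $N_J=4N_{J+1}<4$ by (I), and the total is
$\calO(K)$. Otherwise it follows a rejected cycle of depth $I\geq1$. By (I), the
counter was at most $N_I$ when that cycle began, so $T=\calO(K+N_I)$. Again by
(I), either $J+1=I$ or $N_{J+1}<T$, so $N_J\leq4\max\{N_I,T\}$. The total is
therefore $\calO(K+N_I)$.

It remains to bound $N_I=\|A\|^2\rho^2/r_I^2$. By definition,
$r_I^{-2}=\calO(L_g^2/\eps^2)$. Since the cycle was rejected, Lemma
\ref{lem:complete} shows that
\[
r_I^{-2}<2^{14}H/\tau_0\qquad\text{or}\qquad r_I^{-2}<2^{22}(I+1)/R^2 .
\]
In the second case, either $r_I\geq R$ or
$I+2=\log_2(L_gr_I/\tau_0)<\log_2(L_gR/\tau_0)$. In all cases
\[
r_I^{-2}=\calO\Big(\frac H\eps+\frac1{R^2}\log\Big(2+\frac{L_gR}\eps\Big)\Big).
\]
Hence $N_I=\calO(\calN)$.
\end{proof}

\begin{corollary}
\label{cor:rates}
\begin{itemize}
\item[]
\item[(a)] Let $q\in[0,1]$, $M\geq0$ and $0<R\leq\|A\|\rho/2$. If
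$\phi(r)\leq Mr^{1+q}$ for $r\leq R$, then the number of iterations is
\[
\calO\left(\rho^2\Big(\frac{L_f}\eps\Big)^{\frac2{1+p}}
+\|A\|^2\rho^2\Big(\frac M\eps\Big)^{\frac2{1+q}}
+\frac{\|A\|^2\rho^2}{R^2}\log\Big(2+\frac{L_gR}\eps\Big)\right).
\]
\item[(b)] If $v$ is Fr\'echet differentiable at $0$, then the number of
iterations is $o(\eps^{-2})$ as $\eps\to0$. In particular this holds if $\calK$
is finite dimensional and the multiplier is unique.
\end{itemize}
\end{corollary}

\begin{proof}
(a) If $M=0$, take $H=0$. Otherwise let $d=(\eps/M)^{1/(1+q)}$. Then
$Mr^{1+q}\leq\eps(1+r^2/d^2)$, so we may take $H=2\eps/d^2$.

(b) For every $M>0$, the hypothesis of (a) holds with $q=0$ and some $R>0$. Since
$p>0$, the upper limit of $\eps^2$ times the number of iterations is
$\calO(M^2\|A\|^2\rho^2)$. Now let $M\to0$. In finite dimension, a convex
function is differentiable wherever its subgradient is unique.
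\end{proof}

By conjugation, an upper bound on $v$ near $0$ is a growth condition on the dual
objective near $u^*$. Rockafellar \cite{rockafellar} used such a condition to
prove linear convergence of the multipliers, and \eqref{eq:contract} is an
inexact form of his estimate. An accurate multiplier does not, however, give an
accurate primal point. For $p=q=1$, a subproblem solved in $k$ iterations is only
guaranteed a residual of order $k^{-1/2}$. The new ingredient is sweep (III),
which removes this residual in $\calO(k)$ further iterations. It is related in
spirit to the re-solving policies of Jasin and Kumar \cite{jasin}, and to the
repeated approximation of residuals used for interior points in
\cite{mirrokni}. Linear convergence of conditional gradients in that interior
case is classical \cite{beck_cg}.

The closest result we know is due to Supittayapornpong, Huang and Neely
\cite{neely}. For a dual subgradient method with primal averaging and a unique
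multiplier, they obtain $\calO(\eps^{-3/2})$ iterations under quadratic dual
growth and $\calO(\eps^{-1})$ under linear dual growth. These are the cases $q=1$
and $M=0$ of Corollary \ref{cor:rates}(a), in which the nonsmooth term costs
$\calO(\eps^{-1})$ and $\calO(\log(1/\eps))$ iterations respectively. Other
improvements on the rate $k^{-1/2}$ use a polytope \cite{gidel,kolmogorov}, a
uniformly convex feasible set \cite{wang} or a stronger oracle \cite{garber}.
In finite dimension, localization methods need only logarithmically many oracle
calls in $1/\eps$; see \cite{logarithmic}. Their bounds grow with the dimension
and are not comparable with \eqref{eq:N}.

\subsection{Generic Problems}

We next show that fast convergence is typical. For $b\in\calK$, consider
\begin{equation}
\min\{f(x)+g(Ax+b)+\omega(x) : x\in\calH\},
\label{eq:shifted}
\end{equation}
whose value function is $h\mapsto v(b+h)$. The proof of part (b) below uses the
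method of sliding paraboloids; see \cite{savin}, and \cite{azagra} for a related
argument on convex functions.

\begin{theorem}
\label{thm:generic}
Let Assumption \ref{ass:hybrid} hold, and apply Algorithm \ref{alg:ecgs} to
\eqref{eq:shifted}.
\begin{itemize}
\item[(a)] For all $b$ in a dense $G_\delta$ subset of $\calK$, the number of
iterations is $o(\eps^{-2})$.
\item[(b)] Let $\calK=\R^m$ and $\kappa\in(0,1)$, and let $b$ be uniformly
distributed in a ball $\ball(b_0,\sigma)$. With probability at least $1-\kappa$,
the number of iterations is, for all $\eps>0$,
\[
\calO\left(\Big(\frac{L_f\rho^{1+p}}\eps\Big)^{\frac2{1+p}}
+\frac{mL_g\|A\|^2\rho^2}{\kappa\sigma\eps}
+\log\Big(2+\frac{L_g\|A\|\rho}\eps\Big)\right).
\]
In particular it is $\calO(\eps^{-2/(1+p)})$ for almost every $b\in\R^m$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:asplund} and Corollary \ref{cor:rates}(b).

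For (b), put $H=mL_g/(\kappa\sigma)$. Let $\calT$ be the set of $b$ for which
some $u_b$ satisfies
\[
v(b+h)\leq v(b)+\lb u_b,h\rb+\tfrac H2\|h\|^2\qquad\text{for all }h\in\R^m .
\]
This inequality forces $\partial v(b)=\{u_b\}$. Hence $\|u_b\|\leq L_g$, and
$\calT$ is closed by compactness. For $b\in\calT$, problem \eqref{eq:shifted} is
$(\eps,H,\|A\|\rho/2)$-regular for all $\eps$. By Theorem \ref{thm:main}, it
suffices to show that $\calT$ has probability at least $1-\kappa$.

Let $b,b'\in\calT$. Take $h=(u_{b'}-u_b)/H$ above, and bound $v(b+h)$ from below
by the tangent at $b'$. This gives
\[
\tfrac1{2H}\|u_b-u_{b'}\|^2\leq v(b)-v(b')-\lb u_{b'},b-b'\rb .
\]
Exchanging $b$ and $b'$ and adding, we get
$\|u_b-u_{b'}\|^2\leq H\lb u_b-u_{b'},b-b'\rb$. Therefore the map
$\pi(b)=b-u_b/H$ is $1$-Lipschitz on $\calT$.

For any $y\in\R^m$, the function $v-\frac H2\|\cdot-y\|^2$ has a maximizer $b$,
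because $v$ is Lipschitz. Then $b\in\calT$ with $u_b=H(b-y)$, so $\pi(b)=y$ and
$\|b-y\|\leq L_g/H=\kappa\sigma/m$. Thus the image of
$\calT\cap\ball(b_0,\sigma)$ under $\pi$ contains
$\ball(b_0,(1-\kappa/m)\sigma)$. A $1$-Lipschitz map does not increase Lebesgue
measure, so $\calT$ has probability at least $(1-\kappa/m)^m\geq1-\kappa$.
The last assertion follows by letting $\kappa\to0$ and covering $\R^m$ with
countably many balls.
\end{proof}

\subsection{Optimality of the Rate}

Following \cite{lan,zhao1}, an {\em active-hull method} is given a point
$y_0\in\dom\omega$ and accesses $\omega$ only by requesting elements
$y_i\in\partial\omega^*(z_i)$. After $k$ requests it returns a convex combination
of $y_0,\dots,y_k$. It may know $f,g,A$ and all the parameters. HCGS and ECGS are
deterministic methods of this kind. The first two instances in the next proof
are versions of those in \cite{lan,zhao1}. The third shows that the logarithmic
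term in \eqref{eq:N} is also necessary.

\begin{theorem}
\label{thm:lower}
Let $\calH=\calK$ be infinite dimensional, and fix admissible values of
$\eps,p,L_f,L_g,\|A\|,\rho,H,R$. Suppose that a deterministic active-hull method
returns an $\eps$-minimizer within $k$ requests on every $(\eps,H,R)$-regular
problem satisfying Assumption \ref{ass:hybrid} with these values, whichever valid
answers it receives. Then $k+1\geq c\,\calN$ for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Fix $f,g,A$ and $s\in[0,\rho/2]$. We construct a set $C$ while the method runs,
and let $\omega$ be its indicator function. We may assume that exactly $k$
requests are made. Only their directions matter, so we normalize them to have
$\|z_i\|\in\{0,1\}$. Put $z_0=0$. For $i=0,\dots,k$, choose a unit vector $e_i$
orthogonal to $e_0,\dots,e_{i-1},z_0,\dots,z_i$, and set
\[
q_i=sz_i+\tfrac\rho2e_i .
\]
Start the method at $q_0$. Answer $z_i$ with the first maximizer of
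$\lb z_i,\cdot\rb$ among $q_0,\dots,q_i$. Let $C\subseteq\ball(0,\rho)$ be the
closed convex hull of $\ball(0,s)$ and $q_0,\dots,q_k$. The answers are valid for
$C$. Indeed, if $\|z_i\|=1$ then $\lb z_i,q_i\rb=s$, whereas
$\lb z_i,\cdot\rb\leq s$ on $\ball(0,s)$ and at every $q_l$ with $l>i$.

Define $w_{-1}=0$ and $w_i=w_{i-1}+\frac2\rho(1+s\|w_{i-1}\|)e_i$. Then
\begin{gather*}
\lb w_k,q_i\rb=s\lb w_{i-1},z_i\rb+1+s\|w_{i-1}\|\geq1,\\
\|w_i\|^2\leq\|w_{i-1}\|^2+8\rho^{-2}\big(1+s^2\|w_{i-1}\|^2\big).
\end{gather*}
By the first line, the output $x$ satisfies $\|x\|\geq1/\|w_k\|$. By the second,
$\|w_k\|^2\leq8(k+1)/\rho^2$ if $s=0$, and
$1+s^2\|w_k\|^2\leq(1+8s^2/\rho^2)^{k+1}$ in general. Therefore
\begin{equation}
k+1\geq\frac{\rho^2}{8\|x\|^2}\quad(s=0),\qquad
k+1\geq\frac{\rho^2}{8s^2}\log\Big(1+\frac{s^2}{\|x\|^2}\Big)\quad(s>0).
\label{eq:hull}
\end{equation}

We use three instances, in which $A$ is $\|A\|$ times the identity. In each of
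them $v\geq v(0)=0$, so $0$ is a multiplier.

First take $s=0$, $g=0$ and $f=\frac{L_f}4\|\cdot\|^{1+p}$. This $f$ is
$(p,L_f)$-smooth, because $x\mapsto\|x\|^{p-1}x$ is H\"older continuous with
exponent $p$ and constant $2^{1-p}$. Also $v=0$. From $f(x)\leq\eps$ and
\eqref{eq:hull},
\[
k+1\geq\tfrac18\big(L_f\rho^{1+p}/(4\eps)\big)^{2/(1+p)} .
\]

Next, if $H>0$, take $s=0$ and $f=0$, and let $g$ be the Moreau envelope of
$L_g\|\cdot\|$ with parameter $1/H$. Then $v(h)\leq g(h)\leq\frac H2\|h\|^2$ and
$g(y)\geq\frac12\min\{H\|y\|^2,L_g\|y\|\}$. From $g(Ax)\leq\eps$,
\[
k+1\geq\tfrac1{32}\|A\|^2\rho^2\min\{L_g^2/\eps^2,\,H/\eps\}.
\]

Finally take $s=R/\|A\|$, $f=0$ and $g=L_g\|\cdot\|$. Then $v=0$ on
$\ball(0,R)$, and $\|x\|\leq\eps/(L_g\|A\|)$. Since
$\log(1+t^2)\geq\frac12\min\{t^2,\log(2+t)\}$ for $t\geq0$,
\[
k+1\geq\tfrac1{16}\|A\|^2\rho^2
\min\big\{L_g^2/\eps^2,\,R^{-2}\log(2+L_gR/\eps)\big\}.
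\]
Adding these three bounds and $k+1\geq1$ proves the theorem.
\end{proof}

\subsection{Implementation Details}

ECGS evaluates no function values. The averages and test (IV) can be updated as
the sweeps proceed, so it stores a bounded number of vectors. Besides $\eps$, it
uses $\rho$, $\|A\|$ and $L_g$, which are also the constants needed to tune HCGS.
If no accuracy is prescribed, one can run it for $\eps=1,\frac12,\frac14,\dots$.
In the setting of Corollary \ref{cor:rates}(a), the latest output after $k$
iterations then has error $\calO(k^{-(1+p)/2}+k^{-(1+q)/2})$. We have not
optimized the numerical constants, and we report no experiments.

Lemmas \ref{lem:step}--\ref{lem:complete} do not depend on how \eqref{eq:sub} is
solved, and they hold for any nondecreasing sequence with
$1\leq\gamma_j\leq2^j$. Suppose, for example, that $p=1$, that $L_f$ is known and
that the proximity operator of $\omega$ is available. The accelerated proximal
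gradient method \cite{fista} solves \eqref{eq:sub} in
$\calO\big(1+\rho\sqrt{(L_f+\|A\|^2/\beta)/\tau}\big)$ steps. Redefine
$\gamma_j=\min\{2^j,J+1\}$ and $N_J=\|A\|\rho/r_J$. Then
$\sum_j\gamma_j^{-1}\leq3$, so a cycle costs
$\calO(J+1+\rho\sqrt{L_f/\eps}+N_J)$ steps. The count in the proof of Theorem
\ref{thm:main} now gives a total of
\[
\calO\left(\rho\sqrt{\frac{L_f+H\|A\|^2}{\eps}}
+\frac{\|A\|\rho}{R}\log\Big(2+\frac{L_gR}\eps\Big)\right)
\]
steps. For comparison, the homotopy smoothing of \cite{wei} takes
$\calO(\eps^{-4/5}\log(1/\eps))$ steps on linearly constrained problems with
quadratic dual growth, without requiring a unique multiplier.

\section{Applications}
\label{sec:applications}

Our first application is the decomposition of a data matrix $Y$ into
{\em low rank and sparse} parts,
\[
\min\{\|X-Y\|_1 : \|X\|_{tr}\leq B,\ X\in\R^{n\times n}\},
\]
where $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|_{tr}$ the trace norm.
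As in HCGS, an iteration needs soft thresholding and one leading pair of singular
vectors. The data enter as the shift in \eqref{eq:shifted}, and $f=0$. If $Y$ has
a density, Theorem \ref{thm:generic} therefore gives $\calO(1/\eps)$ iterations
almost surely. The same holds when only some entries are observed, and for
absolute deviation, quantile and Chebyshev regression over any compact convex
set.

The second application is to {\em linear constraints}. Let $f,\omega,A$ satisfy
Assumption \ref{ass:hybrid}, let $\calD\subseteq\calK$ be closed and convex, and
put
\[
v_\calD(h)=\inf\{f(x)+\omega(x) : Ax+h\in\calD\}.
\]
The logarithmic dependence on $L_g$ lets us use a very large exact penalty. Its
proximity operator requires one projection onto $\calD$.

\begin{corollary}
\label{cor:constraints}
Suppose that $v_\calD(0)$ is finite, and that $v_\calD$ satisfies
\eqref{eq:regular} with $0<R\leq\|A\|\rho/2$, $u^*\in\partial v_\calD(0)$ and
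$\|u^*\|\leq U$. Let $\zeta>0$ and $g=(U+\eps/\zeta)\dist(\cdot,\calD)$. Then
Algorithm \ref{alg:ecgs} returns $\bar x$ with
\[
f(\bar x)+\omega(\bar x)\leq v_\calD(0)+\eps,\qquad \dist(A\bar x,\calD)\leq\zeta,
\]
and the number of iterations is
\[
\calO\left(\Big(\frac{L_f\rho^{1+p}}\eps\Big)^{\frac2{1+p}}
+\frac{H\|A\|^2\rho^2}\eps
+\frac{\|A\|^2\rho^2}{R^2}\log\Big(2+\frac{UR}\eps+\frac R\zeta\Big)\right).
\]
\end{corollary}

\begin{proof}
Given $x$ and $h$, let $Ax+h+e$ be the projection of $Ax+h$ onto $\calD$. Then
$f(x)+\omega(x)\geq v_\calD(h+e)\geq v_\calD(0)+\lb u^*,h\rb-U\|e\|$. Hence
\begin{equation}
\Psi(x,h)\geq v_\calD(0)+\lb u^*,h\rb+\frac\eps\zeta\dist(Ax+h,\calD).
\label{eq:penalty}
\end{equation}
Since also $v\leq v_\calD$, we have $v(0)=v_\calD(0)$ and
$u^*\in\partial v(0)$, and $v$ inherits \eqref{eq:regular}. Now apply Theorem
\ref{thm:main}, and use \eqref{eq:penalty} at $(\bar x,0)$.
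\end{proof}

Let $\calK=\R^m$. The shifts $b$ for which $Ax+b\in\calD$ has a solution in
$\dom\omega$ form the convex set $\dom v_\calD$, whose boundary has measure zero.
By Theorem \ref{thm:alexandrov}, for almost every such $b$ the shifted problem
satisfies the hypothesis of Corollary \ref{cor:constraints}, with $H,R,U$
independent of $\eps$. For $p=1$ this is the bound
$\calO(1/\eps+\log(1/\zeta))$ stated in the introduction.

In our third application the constants are explicit for {\em every} instance.
Consider the semidefinite program
\[
v_0=\min\{\lb C,X\rb : \diag X=\mathbf 1,\ X\succeq0\}
\]
over symmetric $n\times n$ matrices, which includes the relaxation of maximum
cut. Let $\mu=\max_i\sum_j|C_{ij}|>0$. Take $f=\lb C,\cdot\rb$, $A=\diag$ and
$g=2\mu\|\cdot-\mathbf 1\|_1$, and let $\omega$ be the indicator function of
$\{X\succeq0 : \trace X\leq2n\}$. Then $\rho=2n$, $\|A\|=1$ and
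$L_g=2\mu\sqrt n$.

The program is strictly feasible, so there are a solution $\hat X$ and a vector
$u^*$ with $S=C+\Diag u^*\succeq0$ and $S\hat X=0$. It follows that
$v_0=-\lb u^*,\mathbf 1\rb$ and $|u_i^*|=|(C\hat X)_{ii}|\leq\mu$, and so
$S\preceq2\mu I$. For $X\in\dom\omega$ and $e=\diag X-\mathbf 1+h$,
\[
\Psi(X,h)-v_0-\lb u^*,h\rb=\lb S,X\rb+2\mu\|e\|_1-\lb u^*,e\rb\geq\mu\|e\|_1 .
\]
Thus $v(0)=v_0$ and $u^*$ is a multiplier. Given $h$, let $\tilde h$ be its
entrywise projection onto $[-1,1]$, and take $X=D\hat XD$ with
$D=\Diag\sqrt{\mathbf 1-\tilde h}$. Then $X\in\dom\omega$ and
$\|e\|_1=\|h-\tilde h\|_1\leq\|h\|^2/4$. Moreover,
\[
\lb S,X\rb=\lb S,(D-I)\hat X(D-I)\rb\leq2\mu\sum_i(D_{ii}-1)^2\leq2\mu\|h\|^2 .
\]
So \eqref{eq:regular} holds with $H=6\mu$ and $R=n$. Since $|v_0|\leq\mu n$, the
natural accuracy is $\eps=\delta\mu n$ with $\delta\in(0,1]$. ECGS reaches it
with $\calO(n/\delta)$ leading eigenvector computations, whereas the worst case
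bound gives $\calO(n/\delta^2)$. The scaling by $D$, which specialized solvers
can exploit, is used here only in the analysis.

\section{Conclusion}

We have bounded the cost of the nonsmooth term in \eqref{eq:problem} by the
curvature of the value function at one point. ECGS attains this bound with the
assumptions and oracles of HCGS and without knowing the curvature, and no
deterministic active-hull method improves on it by more than a constant factor.
In finite dimension and for almost every shift, the nonsmooth term leaves the
order of convergence unchanged. When the multiplier is not unique, our bound
keeps the worst case order $\eps^{-2}$. This can happen with unshifted sparsity
penalties, such as the sparse PCA relaxation treated in \cite{hcgs}. We leave
open whether strict complementarity allows the faster rate in that case.

\end{document}
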